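\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Minimum-Energy Frictionless Atom Cooling in a Harmonic Trap of Bounded Stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We minimize the time-averaged energy of a frictionless expansion of fixed duration when the normalized squared trap frequency, which may jump, is confined to $[-u_1,u_2]$ with $u_1>0$ and $u_2\geq1$. If $u_2/u_1\leq\rho_*\approx4.44$, we prove that for every cooling factor and every feasible duration there is exactly one optimal control. It has at most five arcs, in the order bang-bang-singular-bang-bang, and is characterized by closed-form equations. It is also the unique fastest control with its average energy. The constant $\rho_*$ cannot be increased. For larger ratios, the same structure is proved optimal above an explicit duration, under a condition that always holds when $u_2\geq2$. The known impulsive solution is recovered as the bounds tend to infinity.
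\end{abstract}

\section{INTRODUCTION}

In frictionless cooling, a harmonic trap is opened in finite time in such a way that every level ends with the population it had at the start. Bang-bang protocols with real frequencies were found in \cite{Salamon09}, and faster protocols that invert the trap temporarily were introduced in \cite{Chen10a}. Stefanatos, Schaettler and Li \cite{SSL} solved the minimum-time problem for a normalized squared frequency $u\in[-u_1,u_2]$, $u_1,u_2\geq1$. Their optimal trajectories either switch once or spiral through compressions of the cloud.

Speed is paid for with transient energy. Chen and Muga \cite{Chen10b} bounded the time-averaged energy from below. Stefanatos and Li \cite{SL} showed that, for unbounded control, this bound is attained by a singular arc between two Dirac impulses, and that the same control solves the dual problem of minimizing time at fixed average energy. For $|u|\leq1$ they constructed a bang-singular-bang policy, which they expected to be optimal at least near the minimum time. Later work analyzed the energy of the impulses \cite{Cui}, approximated the unbounded solution by polynomials \cite{Zhang}, and applied bang-singular-bang controls to an anharmonic cost \cite{Lu}. The bounded policy is quoted as the minimizer in \cite{Cui}, but we know of no proof of this, and of no solution for the durations that it cannot cover.

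In this article we extend both results of \cite{SL} to bounded controls, with global optimality and uniqueness. When $u_2/u_1\leq\rho_*\approx4.44$, which includes every symmetric bound $|u|\leq U$ with $U\geq1$, we solve the energy problem for all targets and all feasible durations (Theorem \ref{main}), and we solve its dual (Theorem \ref{dual}). The constant $\rho_*$ is sharp. For $|u|\leq1$ we determine exactly when the policy of \cite{SL} is optimal (Corollary \ref{unit}). For arbitrary $u_2/u_1$ we solve the problem above an explicit duration, under a condition that is automatic for $u_2\geq2$ (Theorem \ref{explicit}). Finally, we compute the first-order energy penalty for large finite bounds, at all durations but one (Theorem \ref{large}).

The method rests on a change of variable. In terms of the variance of the cloud, the cost and the constraint $u\leq u_2$ are convex, for the same reason as the kinetic action in optimal transport \cite{BB}. The nonconvex constraint $u\geq-u_1$ is replaced by an obstacle, and a test-function argument of the kind used for viscosity solutions \cite{CIL} shows that nothing is lost. The two additional bang arcs come from saturation of the singular control. They are analogous to the prior-saturation arcs of planar minimum-time problems \cite{BC}.

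\section{FORMULATION OF THE PROBLEM WITH BOUNDED CONTROL}

We use the model of \cite{SL}. The frequency is lowered from $\omega_0$ to $\omega_0/\gamma^2$, $\gamma>1$, time is measured in units of $1/\omega_0$, and $u=\omega^2/\omega_0^2$. The relative width $x_1$ of the wavefunction obeys the Ermakov system
\begin{equation}
\label{system}
\dot x_1=x_2,\qquad \dot x_2=-ux_1+x_1^{-3}.
\end{equation}
Fix $u_1=\alpha^2>0$ and $u_2=\beta^2\geq1$, with $\alpha,\beta>0$. A \emph{transfer} of duration $T$ is a trajectory from $(1,0)$ to $(\gamma,0)$ generated by a measurable control $u:[0,T]\to[-u_1,u_2]$. As in \cite{SL}, no boundary values are imposed on $u$. Controls that agree almost everywhere are identified. Every transfer is frictionless \cite{Chen10a}, and the average energy of level $n$, in units of $(n+1/2)\hbar\omega_0$, is \cite{Chen10b}
\begin{equation}
\overline E=\frac JT,\qquad J=\int_0^T\left(x_2^2+x_1^{-2}\right)dt .
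\end{equation}
Our $J$ is twice the cost used in \cite{SL}.

\begin{problem}
\label{problem}
Given $\gamma>1$ and $T>0$, minimize $J$ over all transfers of duration $T$.
\end{problem}

We work with $y=x_1^2$, $p=x_1x_2$ and $K=(1+p^2)/y$. Then $J=\int_0^TK\,dt$ and
\begin{equation}
\label{moments}
\dot y=2p,\qquad \dot p=K-uy,\qquad \dot K=-2up .
\end{equation}
The system is invariant under time reversal with $p\to-p$. We say that it is \emph{at rest at} $a$ if $y=a$ and $p=0$. Three kinds of arcs will occur.

On an \emph{$X$-arc}, $u=-u_1$ and $K-u_1y$ is constant. Starting from rest at $a$, $y$ equals
\begin{equation}
h_a(t)=a\cosh^2\alpha t+\frac{\sinh^2\alpha t}{a\alpha^2}.
\end{equation}

On a \emph{$Y$-arc}, $u=u_2$ and $K+u_2y$ is constant. Unless $y\equiv1/\beta$,
\begin{equation}
\label{Yarc}
y=M\cos^2\beta(t-t^*)+m\sin^2\beta(t-t^*),\qquad u_2mM=1,\qquad m<1/\beta\leq1 .
\end{equation}

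On an \emph{$S$-arc}, the singular arc of \cite{SL}, $u=2/y^2$. The quantity $c=K-2/y$ is constant, and
\begin{equation}
\label{Sarc}
p^2=1+cy,\qquad \dot p=c .
\end{equation}
This arc respects the control bounds exactly where $y\geq\sigma:=\sqrt{2/u_2}$.

An $X$-arc from rest at $a$ up to the level $y$, and a $Y$-arc from the level $y$ up to rest at $M$, last respectively
\begin{equation}
\label{times}
\tau_X(a,y)=\frac1\alpha\sinh^{-1}\sqrt{\frac{u_1a(y-a)}{u_1a^2+1}},\qquad
\tau_Y(y,M)=\frac1\beta\sin^{-1}\sqrt{\frac{u_2M(M-y)}{u_2M^2-1}}.
\end{equation}
If $M\geq a$ and $u_2aM>1$, the $XY$ motion from rest at $a$ to rest at $M$ has switching level and duration
\begin{equation}
j(a,M)=\frac{u_2M+1/M+u_1a-1/a}{u_1+u_2},\qquad
\Theta(a,M)=\tau_X(a,j)+\tau_Y(j,M).
\end{equation}
We set $y_J=j(1,\gamma^2)$ and $T_0=\Theta(1,\gamma^2)$, the one-switching time of \cite{SSL}.

\begin{definition}
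A \emph{standard protocol} is a transfer with $y\geq1$ that consists of arcs $X,Y,S,Y,X$, in this order, with switching times $0<t_1\leq t_2\leq t_3\leq t_4\leq T$. It is \emph{matched} if $t_2<t_3$ and
\begin{equation}
\label{junction}
F(t_2,t_1)=0,\qquad F(t_3,t_4)=0\ \text{ unless } t_4=T,
\end{equation}
where $c$ is the constant of its $S$-arc and
\begin{equation}
\label{F}
F(s,t)=\frac{c}{\beta^2}\sin^2\beta(t-s)+\frac{p(s)}{2\beta}\sin2\beta(t-s)-(t-s)p(t).
\end{equation}
\end{definition}

Each equation in (\ref{junction}) holds trivially when the corresponding $Y$-arc is absent.

\section{OPTIMAL SOLUTION}

Let $r_*\approx2.107$ be the solution of $r\ln r=\pi/2$, and let $\rho_*=r_*^2$. The condition
\begin{equation}
\label{ratio}
u_2/u_1\leq\rho_*
\end{equation}
is assumed only where stated.

\begin{theorem}
\label{main}
Assume (\ref{ratio}) and let $\gamma>1$. Transfers of duration $T$ exist if and only if $T\geq T_0$. For each such $T$, Problem \ref{problem} has exactly one solution, and it is a standard protocol.
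\begin{enumerate}
\item If a matched protocol of duration $T$ exists, it is the solution.
\item Otherwise the solution is the $XYX$ protocol whose maximum $M\geq\gamma^2$ of $y$ is the unique root of $\Theta(1,M)+\Theta(\gamma^2,M)=T$. For $T=T_0$ its last arc is absent.
\end{enumerate}
The constant $\rho_*$ is sharp: for every $\rho>\rho_*$ there are $u_1$, $u_2=\rho u_1$, $\gamma$ and $T$ for which transfers exist but none is a standard protocol.
\end{theorem}

The proof occupies the next four subsections.

\subsection{Duration of Standard Protocols}

\begin{lemma}
\label{duration}
Along a standard protocol, $p$ has exactly one zero $t^*$ in $[t_1,t_4]$, with $p>0$ on $(0,t^*)$ and $p<0$ on $(t^*,T)$. With $M=y(t^*)\geq\gamma^2$,
\begin{equation}
\label{Tbound}
T\geq\Theta(1,M)+\Theta(\gamma^2,M),
\end{equation}
and equality holds exactly when $t_2=t_3$. The right side is continuous and strictly increasing in $M$, and equals $T_0$ at $M=\gamma^2$.
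\end{lemma}

\begin{IEEEproof}
We have $p>0$ on $(0,t_1]$ and $p<0$ on $[t_4,T)$. At the first zero $t^*>t_1$ of $p$ we have $y>1$, so $\dot p=1/y-uy<0$ on both $Y$- and $S$-arcs. The next zero, if it lay in $(t^*,t_4]$, would be a minimum of $y$ on an $S$-arc or on a nonconstant $Y$-arc. The first is excluded by (\ref{Sarc}), and the second by $y\geq1>m$.

On the rising part, and on the time-reversed falling part, the system moves monotonically from rest at $a\in\{1,\gamma^2\}$ to rest at $M$. There $K$ is a function of $y$, with $dK/dy=-u$. Hence
\begin{equation}
\label{profile}
K(y)\leq\widehat K(y):=\min\left\{\frac1a+u_1(y-a),\ \frac1M+u_2(M-y)\right\},\qquad
dt=\frac{dy}{2\sqrt{yK-1}} .
\end{equation}
The profile $\widehat K$ is that of the $XY$ motion. This gives (\ref{Tbound}) and its equality case. The monotonicity of $\Theta$ is proved in Appendix \ref{appA}.
\end{IEEEproof}

\subsection{An Exact Convex Relaxation}

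Let $z_1,z_2$ solve $\ddot z=-uz$ with $(z,\dot z)(0)=(1,0)$ and $(0,1)$, respectively. A motion that starts from rest at $a$ is given by Pinney's formula \cite{Pinney}
\begin{equation}
\label{pinney}
y=az_1^2+z_2^2/a,\qquad K=a\dot z_1^2+\dot z_2^2/a .
\end{equation}

\begin{lemma}
\label{envelope}
Suppose that $z_1>0$ on $[0,t]$, or that (\ref{ratio}) holds. Then $y(t)\leq h_a(t)$, with equality only if $u=-u_1$ on $[0,t]$.
\end{lemma}

\begin{IEEEproof}
Let $z\in\{z_1,z_2\}$, and let $Z$ solve $\ddot Z=\alpha^2Z$ with the same data as $z$ at time $s$. Then
\begin{equation}
\label{duhamel}
Z(t)-z(t)=\int_s^t\frac{\sinh\alpha(t-\tau)}{\alpha}\,(u+u_1)\,z\,d\tau .
\end{equation}
Take $s=0$. Up to their first positive zeros, $z_1\leq\cosh\alpha t$ and $z_2\leq\alpha^{-1}\sinh\alpha t$, and equality in the first forces $u=-u_1$ on $[0,t]$. Since $z_2=z_1\int_0^tz_1^{-2}$ as long as $z_1>0$, the first case follows.

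Now assume (\ref{ratio}), so that $r=\beta/\alpha$ satisfies $r\leq e^{\pi/(2r)}$. Put $N=\alpha|z|+|\dot z|$. Almost everywhere on $\{z\dot z\geq0\}$ we have $\dot N\leq\alpha N$. Let $(s,s')$ be a component of $\{z\dot z<0\}$ with $z\dot z=0$ at both ends. On it $|z|$ decreases, so $\dot z(s)=0$. If $\dot z(s')=0$, then $N(s')\leq N(s)$. Otherwise $z(s')=0$. Since
\[
\frac{d}{dt}(\dot z^2+\beta^2z^2)=2(u_2-u)z\dot z\leq0,
\]
we have $|\dot z|\leq\beta\sqrt{z(s)^2-z^2}$ on the component. Hence $s'-s\geq\pi/(2\beta)$ and $N(s')\leq rN(s)\leq e^{\alpha(s'-s)}N(s)$.

It follows that $|\dot z(s)|\leq N(0)e^{\alpha s}$ at every zero $s$ of $z$. If $s$ is the last zero in $(0,t]$, then (\ref{duhamel}) gives
\[
|z(t)|\leq N(0)e^{\alpha s}\frac{\sinh\alpha(t-s)}{\alpha}\leq N(0)\frac{\sinh\alpha t}{\alpha}.
\]
Thus, after their first positive zeros, $|z_1|\leq\sinh\alpha t<\cosh\alpha t$ and $|z_2|\leq\alpha^{-1}\sinh\alpha t$. The claim follows from (\ref{pinney}).
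\end{IEEEproof}

For any positive $y\in H^1(0,T)$, define $p=\dot y/2$ and $K=(1+p^2)/y$. The function $K$ is strictly convex in $(y,p)$. Indeed, its excess over its tangent plane at $(\bar y,\bar p)$ is
\begin{equation}
B=y\left[\left(\frac1y-\frac1{\bar y}\right)^2+\left(\frac py-\frac{\bar p}{\bar y}\right)^2\right].
\end{equation}
Suppose that $\bar y$ solves (\ref{moments}) with some control $\bar u$, and put $w=y-\bar y$. The tangent term is $(\bar p\dot w-\bar Kw)/\bar y$, so
\begin{equation}
\label{identity}
K-\bar K=B+\frac{d}{dt}\left(\frac{\bar p}{\bar y}\,w\right)-\left(\frac2{\bar y^2}-\bar u\right)w .
\end{equation}

\begin{proposition}
\label{relax}
Assume (\ref{ratio}), and suppose that a transfer of duration $T$ exists. Then Problem \ref{problem} has exactly one solution. For some $0\leq t_1<t_4\leq T$, its control equals $-u_1$ outside $(t_1,t_4)$ and is nonnegative on $(t_1,t_4)$.
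\end{proposition}

\begin{IEEEproof}
Let $h(t)=\min\{h_1(t),h_{\gamma^2}(T-t)\}$. Let $\mathcal C$ be the set of positive $y\in H^1(0,T)$ with $y(0)=1$, $y(T)=\gamma^2$, $y\leq h$, and
\begin{equation}
\label{weak}
\int_0^T\left[\eta(K-u_2y)+\dot\eta p\right]dt\leq0\quad\text{for all Lipschitz }\eta\geq0\text{ on }[0,T].
\end{equation}
This set is convex. For a transfer, the integral in (\ref{weak}) equals $\int\eta(u-u_2)y\,dt$. By Lemma \ref{envelope}, applied in both time directions, $\mathcal C$ therefore contains all transfers.

Condition (\ref{weak}) says that $p-\int_0^t(K-u_2y)$ is nondecreasing and that $p(0^+)\geq0\geq p(T^-)$. In terms of $x=\sqrt y$ it reads
\begin{equation}
\label{lower}
\ddot x\geq x^{-3}-u_2x\ \text{ as measures},\qquad \dot x(0^+)\geq0\geq\dot x(T^-).
\end{equation}

Since $K\geq|\dot y|/y$, a minimizing sequence for $J$ in $\mathcal C$ stays between two positive constants, and hence is bounded in $H^1$. A subsequence converges uniformly and weakly in $H^1$. Both $J$ and the integrals in (\ref{weak}) are lower semicontinuous under this convergence. So $J$ has a minimizer $y=x^2$ in $\mathcal C$, which is unique by strict convexity. We show that it is a transfer.

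Let a $C^2$ function $\xi$ touch $x$ locally from below at $s\in(0,T)$. We claim that
\begin{equation}
\label{touch}
\ddot\xi(s)\leq x(s)^{-3}\ \text{ if }y(s)<h(s),\qquad
\ddot\xi(s)\leq x(s)^{-3}+u_1x(s)\ \text{ if }y(s)=h(s).
\end{equation}
In the second case $\xi$ touches an $X$-trajectory from below, and the inequality follows.

Suppose that the first inequality fails. Put $\bar x=\xi-\epsilon(t-s)^2+\delta$, choosing first $\epsilon>0$ and then $\delta>0$ small. The component $I$ of $\{\bar x>x\}$ containing $s$ has length at most $2\sqrt{\delta/\epsilon}$. On $I$ we have $\bar x^2<h$ and $\ddot{\bar x}>\bar x^{-3}$, so $\bar x$ solves (\ref{system}) with a control $\bar u<0$. Replace $x$ by $\bar x$ on $I$. The derivative can only jump upward at the ends of $I$, so (\ref{lower}) persists and the new function belongs to $\mathcal C$. On $I$ we have $w<0$, and $w=0$ at its ends. Integrating (\ref{identity}) over $I$ shows that the cost has strictly decreased. This contradiction proves (\ref{touch}).

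A continuous function that is not concave on an interval lies somewhere below one of its chords. It is then touched from below at an interior point by a strictly convex parabola. Apply this to $x$ minus a second primitive of either right side in (\ref{touch}). We obtain, as measures,
\[
\ddot x\leq x^{-3}+u_1x\ \text{ on }(0,T),\qquad \ddot x\leq x^{-3}\ \text{ on }\{y<h\}.
\]
With (\ref{lower}), this shows that $\dot x$ is Lipschitz and that $x$ solves (\ref{system}) with $u\in[-u_1,u_2]$, where $u\geq0$ on $\{y<h\}$. The constraint $y\leq h$ gives $\dot x(0)\leq0\leq\dot x(T)$, so both velocities vanish by (\ref{lower}). Thus $y$ is a transfer, and it is the unique optimal one.

By the equality case of Lemma \ref{envelope}, the set $\{y=h\}$ has the form $[0,t_1]\cup[t_4,T]$, and $u=-u_1$ on it. Finally $t_1<t_4$, since a single $X$-arc does not return to rest.
\end{IEEEproof}

\subsection{The Switching Function}

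Consider an optimal transfer. The Maximum Principle \cite{Pontryagin} provides a constant $\lambda_0\in\{0,1\}$ and adjoint variables with $(\lambda_0,\lambda_1,\lambda_2)\neq0$ and $\dot\lambda_i=-\partial H_c/\partial x_i$, where
\[
H_c=-\lambda_0(x_2^2+x_1^{-2})+\lambda_1x_2+\lambda_2(x_1^{-3}-ux_1).
\]
The control maximizes $H_c$, and the maximum is a constant $c$. The switching function $\Phi=-\lambda_2x_1$ is $C^1$, with $u=u_2$ where $\Phi>0$ and $u=-u_1$ where $\Phi<0$. We have $\dot\Phi=-2\lambda_0p+\lambda_1x_1-\lambda_2x_2$. Using $H_c=c$, we find
\begin{equation}
\label{Phi}
\ddot\Phi+4u\Phi=2(c-\lambda_0\dot p),\qquad
p\dot\Phi-\dot p\Phi=Q:=cy+\lambda_0(1-p^2).
\end{equation}

Let $\lambda_0=1$, put $\eta=\Phi/y$, and introduce the phase $\theta=\int dt/y$. Multiplying the first equation by $y$ and subtracting twice the second gives
\begin{equation}
\label{eta}
\frac{d^2\eta}{d\theta^2}+4\eta=y^2\ddot\eta+2py\dot\eta+4\eta=2(uy^2-2).
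\end{equation}
If $\Phi(s)=\dot\Phi(s)=0$, then $p(s)^2=1+cy(s)$ and
\begin{equation}
\label{green}
\eta(t)=\int_s^t\sin\big(2\theta(t)-2\theta(\tau)\big)\,(uy^2-2)\,\frac{d\tau}{y}.
\end{equation}

On any $Y$-trajectory, $\ddot p=-4u_2p$. So $F(s,\cdot)$ in (\ref{F}) solves the first equation of (\ref{Phi}), for $\lambda_0=1$, with zero data at $s$. If $p(s)^2=1+cy(s)$, it also solves the second, because the difference of the two sides is constant and vanishes at $s$. Hence (\ref{eta}) and (\ref{green}) hold for $F/y$.

\begin{lemma}
\label{sign}
On a $Y$-trajectory, let $y(s)\geq\sigma$ and $p(s)^2=1+cy(s)$. Let $t_m>s$ be the next time at which $y$ takes its minimum $m$. On $(s,t_m]$:
\begin{enumerate}
\item[(i)] $F(s,t)>0$ whenever $y(t)\geq\sigma$;
\item[(ii)] $F(s,t_m)<0$;
\item[(iii)] $F(s,\cdot)$ has at most one zero. Such a zero is simple, and $F>0$ before it.
\end{enumerate}
The same statements hold backward in time.
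\end{lemma}

\begin{IEEEproof}
Measure $\theta$ from a maximum of $y$. By (\ref{Yarc}), $1/y=\cos^2\theta/M+\sin^2\theta/m$, which is at least $\beta>1/\sigma$ at $\theta=\pm\pi/4$. An interval on which $y\geq\sigma$ therefore has phase length less than $\pi/2$, and (i) follows from (\ref{green}).

At $t_m$ we have $\dot p>0$ and $-\dot pF=1+cm$. This is positive because $c\geq-1/y(s)$, which proves (ii).

After $y$ has dropped below $\sigma$, it decreases until $t_m$. During that time,
\[
\frac{d}{dt}\frac{F}{|p|}=-\frac{Q}{p^2},\qquad
Q=u_2\big(y-y(s)\big)\left(y-\frac{\sigma^2}{y(s)}\right).
\]
So $F/|p|$ starts from a nonnegative limit, increases while $y>\sigma^2/y(s)$, and has a strictly negative derivative once $y<\sigma^2/y(s)$. This proves (iii).
\end{IEEEproof}

\begin{proposition}
\label{necessary}
The solution in Proposition \ref{relax} is a standard protocol. Either it is matched or $t_2=t_3$.
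\end{proposition}

\begin{IEEEproof}
We have $\Phi\geq0$ on $[t_1,t_4]$ and $\Phi\leq0$ outside it. Let $\mathcal Z$ be the set of zeros of $\Phi$ in $(t_1,t_4)$.

Suppose first that $\mathcal Z$ is empty. Then $[t_1,t_4]$ is a single $Y$-arc, which is nonconstant because $y(t_4)\geq\gamma^2$. Its endpoints are not minima of (\ref{Yarc}), since $y\geq1>m$ there. As $p(t_1)\geq0\geq p(t_4)$, it contains a maximum, where (\ref{Phi}) gives $cM+\lambda_0=-\dot p\Phi\geq0$. An interior minimum would give $cm+\lambda_0<0$. This is impossible, since $cm+\lambda_0\geq(m/M)(cM+\lambda_0)$.

Suppose next that $s\in\mathcal Z$. Then $\dot\Phi(s)=0$, so $\lambda_0=1$, since otherwise all multipliers would vanish. Also $y(s)\geq\sigma$, since otherwise (\ref{green}) would make $\Phi$ negative near $s$. A gap between two points of $\mathcal Z$ would be a $Y$-arc on which $\Phi$ is positive, with a double zero at each end. Lemma \ref{sign}(ii) and (iii) exclude this. Hence $\mathcal Z$ is an interval, with endpoints $t_2\leq t_3$. By (\ref{eta}) and (\ref{Phi}), it is an $S$-arc with constant $c$. The intervals $[t_1,t_2]$ and $[t_3,t_4]$ are $Y$-arcs on which $\Phi$ equals $F(t_2,\cdot)$ and $F(t_3,\cdot)$, respectively. By Lemma \ref{sign}(ii), they contain no minimum of (\ref{Yarc}).

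In both cases, the one-sided derivatives of $p$ within $[t_1,t_4]$ are negative at each of its zeros. So $p$ has only one zero there, and $y$ rises up to that time and falls afterwards. Consequently $y\geq1$. Moreover $t_1>0$, since otherwise $y$ would decrease throughout. Continuity of $\Phi$ gives $\Phi(t_1)=0$, and $\Phi(t_4)=0$ if $t_4<T$. For $t_2<t_3$ these are the equations (\ref{junction}).
\end{IEEEproof}

\subsection{Global Optimality of Matched Protocols}

\begin{proposition}
\label{sufficient}
A matched protocol is the unique solution of Problem \ref{problem} for its duration in each of the following cases:
\begin{enumerate}
\item[(a)] condition (\ref{ratio}) holds;
\item[(b)] $c\leq1+2u_1$, and either $t_4=T$ or $c\leq0$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Denote the matched protocol by bars. Define $\eta=F(t_2,\cdot)/\bar y$ on $[t_1,t_2]$, $\eta=F(t_3,\cdot)/\bar y$ on $[t_3,t_4]$, and $\eta=0$ elsewhere. By (\ref{junction}), $\eta$ is Lipschitz on $[0,T]$, and it is $C^1$ on $[t_1,t_4]$.

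The $Y$-arcs do not reach a minimum, since $\bar y\geq1$. So $\eta\geq0$ on each $Y$-arc adjacent to an $X$-arc, by Lemma \ref{sign}(iii). If $t_4=T$, then $\bar y$ is increasing by Lemma \ref{duration}, and Lemma \ref{sign}(i) applies to the last arc. Hence $\eta\geq0$ everywhere.

Let $y$ be any transfer of the same duration, and put $w=y-\bar y$. Inequality (\ref{weak}) holds for $y$ and is an equality for $\bar y$. Therefore
\[
J-\bar J\geq\int_0^T\left[(1+\eta)(K-\bar K)-u_2\eta w+\tfrac12\dot\eta\dot w\right]dt .
\]
By (\ref{identity}), on each arc the integrand equals $(1+\eta)B+\frac{d}{dt}(\ell w)-\mu w$, where
\[
\ell=(1+\eta)\frac{\bar p}{\bar y}+\frac{\dot\eta}{2},\qquad
\mu=\frac{\ddot\eta}{2}+\frac{\bar p\dot\eta}{\bar y}+(1+\eta)\left(\frac2{\bar y^2}-\bar u\right)+u_2\eta .
\]
On $(t_1,t_4)$, $\ell$ is continuous, and $\mu=0$ by (\ref{eta}). Writing $\ell_1=\ell(t_1^+)$ and $\ell_4=\ell(t_4^-)$, we obtain
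\begin{equation}
\label{gap}
J-\bar J\geq\int_{t_1}^{t_4}B\,dt+\Delta_0+\Delta_T,
\end{equation}
where
\[
\Delta_0=\int_0^{t_1}(K-\bar K)\,dt-\ell_1w(t_1),\qquad
\Delta_T=\int_{t_4}^T(K-\bar K)\,dt+\ell_4w(t_4).
\]
We show that $\Delta_0\geq0$, with equality only if $w=0$ on $[0,t_1]$. Since $\eta(t_1)=0$ and $\dot\eta(t_1^+)\geq0$, the second equation of (\ref{Phi}) gives
\begin{equation}
\label{ell}
\ell_1=\frac{\bar K+c}{2\bar p}\geq\frac{\bar p}{\bar y}\qquad\text{at }t=t_1 .
\end{equation}
If $t_1=t_2$, this follows directly from (\ref{Sarc}).

If (\ref{ratio}) holds, or if the function $z_1$ of the competitor is positive on $[0,t_1]$, then $w\leq0$ on $[0,t_1]$ by Lemma \ref{envelope}. In that case (\ref{identity}) and (\ref{ell}) give $\Delta_0\geq\int_0^{t_1}B\,dt$, as required.

It remains to treat case (b) when $z_1$ has a zero in $[0,t_1]$. Then $z_1$ and $z_2$ each vanish somewhere in that interval. By (\ref{pinney}) and the Cauchy--Schwarz inequality, $y(t_1)\leq t_1\int_0^{t_1}K\,dt$. Also
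\[
\ell_1\bar y(t_1)\geq\bar p(t_1)=\int_0^{t_1}(\bar K+u_1\bar y)\,dt>\int_0^{t_1}\bar K\,dt .
\]
Thus $\Delta_0>(1-\ell_1t_1)\int_0^{t_1}K\,dt$. In Appendix \ref{appA} we show that (\ref{ell}) and $c\leq1+2u_1$ imply $\ell_1t_1\leq1$. Hence $\Delta_0>0$.

If $t_4=T$, then $\Delta_T=0$. Otherwise, reverse time and apply the symmetry
\[
(t,y,K,u,c)\mapsto(t/\gamma^2,\ y/\gamma^2,\ \gamma^2K,\ \gamma^4u,\ \gamma^2c).
\]
The last arc becomes an $X$-arc from rest at $1$, and both (\ref{ratio}) and the condition $c\leq0$ are preserved. The argument for $\Delta_0$ therefore applies to $\Delta_T$. Now (\ref{gap}) gives $J\geq\bar J$, with equality only for $y=\bar y$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
For $T\geq T_0$, a transfer is obtained from the $XY$ motion by waiting at the target with $u=\gamma^{-4}$. Conversely, if a transfer exists, Propositions \ref{relax} and \ref{necessary} give a unique optimal one, which is standard. Then $T\geq T_0$ by Lemma \ref{duration}. Statement 1 is Proposition \ref{sufficient}(a). Statement 2 follows from Proposition \ref{necessary} and the equality case of (\ref{Tbound}).

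For sharpness we use a preliminary compression, the mechanism behind the spirals of \cite{SSL}. Let $r=\beta/\alpha>r_*$ and $u_2>1$. A $Y$-arc of duration $\pi/(2\beta)$ leads from rest at $1$ to rest at $1/u_2$. So there is a transfer of duration $T=\pi/(2\beta)+\Theta(1/u_2,\gamma^2)$. From (\ref{times}),
\[
\lim_{\gamma\to\infty}\alpha(T-T_0)=\frac{\pi}{2r}+\frac12\ln\frac{u_2(u_1+1)}{u_1+u_2^2}.
\]
As $u_1\to\infty$ with $r$ fixed, the right side tends to $\pi/(2r)-\ln r<0$. Hence $T<T_0$ for suitable $u_1$ and $\gamma$. By Lemma \ref{duration}, no standard protocol has this duration.
\end{IEEEproof}

\subsection{Explicit Protocols and Arbitrary Ratios of the Bounds}

Suppose that $y_J>\sigma$. This holds for all $\gamma>1$ if $u_2\geq2$, and for all sufficiently large $\gamma$ otherwise. We construct matched protocols, using the first switching level $q=y(t_1)$ as the parameter. Put
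\[
W(q)=1+u_1(q-1)+u_2q,\qquad g(y)=2/y+u_2y .
\]
The quantity $K+u_2y$ equals $W(q)$ at $t_1$, equals $c+g(y)$ on the $S$-arc, and equals $W(y_J)=g(\gamma^2)-\gamma^{-2}$ at the target. The function $g$ has its minimum at $\sigma$ and increases beyond it.

\emph{Entry.} For $q>1$ with $q\geq\sigma$, the $X$-arc joins the $S$-arc directly. The entry level and the constant of the $S$-arc are
\begin{equation}
\label{direct}
e(q)=q,\qquad c(q)=1+u_1(q-1)-2/q .
\end{equation}
Let $q_d>1$ be the point where the last expression equals $-\gamma^{-2}$. If $q_d\geq\sigma$, put $q_*=q_d$. If $q_d<\sigma$, Appendix \ref{appB} extends $e$ and $c$ continuously to an interval $[q_*,\sigma]$, by inserting a $Y$-arc that satisfies the first equation in (\ref{junction}). On $[q_*,\sigma)$ this extension has $c(q)<c(\sigma)$. In both cases $q_*<y_J$, $c(q_*)=-\gamma^{-2}$, and $c(q)>-\gamma^{-2}$ for $q>q_*$. Also $p(t_2)>0$ and $g(e)=W(q)-c$.

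\emph{Exit along $Y$.} For $q_*\leq q<y_J$, follow the $S$-arc up to the level $y_3$ given by $g(y_3)=W(y_J)-c$, and then follow $Y$ to the target. Here $g(e)<g(y_3)\leq g(\gamma^2)$, so $e<y_3\leq\gamma^2$. This level is reached, by (\ref{Sarc}).

\emph{Exit along $X$.} Let $q_0$ be the first zero of $c(q)$ above $q_*$. For $q_*\leq q<q_0$, follow the $S$-arc over its maximum $-1/c\geq\gamma^2$ and down to the unique root $y_3\in[\gamma^2,-1/c]$ of
\[
c+2/y=\gamma^{-2}+u_1(y-\gamma^2).
\]
Then follow $X$ to the target.

All these protocols are matched. At $q=q_*$ both exit arcs have zero length, and the two constructions coincide. Let $\mathcal F$ be the one-parameter family obtained by lowering $q$ from $y_J$ to $q_*$ with the $Y$ exit, and then raising it towards $q_0$ with the $X$ exit.

The bang durations follow from (\ref{times}). The $S$-arc lasts $(y_3-e)/(p(t_2)+p(t_3))$ on the first branch and $(p(t_3)-p(t_2))/c$ on the second. An arc with constant $u$ contributes $\frac12[(K+uy)\Delta t+\Delta p]$ to $J$, and the $S$-arc contributes the increment of $p+\ln[y/(1+p)^2]$.

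Put $T_\sharp=T_0$ if $c(y_J)\leq1+2u_1$. Otherwise let $T_\sharp$ be the duration of the $XSY$ member of $\mathcal F$ with $c=1+2u_1$.

\begin{theorem}
\label{explicit}
Let $u_1>0$, $u_2\geq1$ and $y_J>\sigma$.
\begin{enumerate}
\item If (\ref{ratio}) holds, the duration increases strictly along $\mathcal F$ from $T_0$ to $\infty$, and every member is the optimal transfer for its duration.
\item For any value of $u_2/u_1$ and every $T>T_\sharp$, Problem \ref{problem} has exactly one solution, and it belongs to $\mathcal F$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The duration is continuous along $\mathcal F$. It tends to $T_0$ at the start, where the $S$-arc shrinks to a point. It tends to $\infty$ at the end, where $c\to0^-$, $p(t_2)\to1$ and $p(t_3)\leq0$.

Under (\ref{ratio}), each member is the unique optimum for its duration. Distinct members thus have distinct durations, and continuity gives strict monotonicity.

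For a general ratio, consider the members that follow the one defining $T_\sharp$, or all members if $c(y_J)\leq1+2u_1$. They satisfy condition (b) of Proposition \ref{sufficient}, and their durations cover $(T_\sharp,\infty)$.
\end{IEEEproof}

We can now settle the case $|u|\leq1$, for which $T_0=\ln\gamma+\pi/4$, $\sigma=\sqrt2$ and $y_J=(\gamma^2+\gamma^{-2})/2$. The threshold for $\gamma$ below already appears in \cite{SL}, where the $XSY$ policy is constructed for $c>0$.

\begin{corollary}
\label{unit}
Let $u_1=u_2=1$. If $\gamma^2>1+\sqrt2$, put $y_3=y_J+\sqrt{y_J^2-2}$ and
\[
T_1=\tfrac12\cosh^{-1}\sqrt2+\tfrac12(y_3-\sqrt2)+\tau_Y(y_3,\gamma^2).
\]
There is $T_2>T_1$ such that the optimal control is $XSY$ for $T_0<T\leq T_1$, $XYSY$ for $T_1<T<T_2$, $XYS$ for $T=T_2$, and $XYSX$ for $T>T_2$. If $\gamma^2\leq1+\sqrt2$, no $XSY$ control is optimal for any $T>T_0$.
\end{corollary}

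\begin{IEEEproof}
The condition $\gamma^2>1+\sqrt2$ is equivalent to $y_J>\sigma$. Here $c(\sigma)=0$, so $q_*<\sigma=q_0$. Apply Theorem \ref{explicit}. The time $T_1$ is the duration at $q=\sigma$ on the first branch, and $T_2$ is the duration at $q_*$.

Conversely, an optimal $XSY$ transfer with $T>T_0$ is standard. By Lemma \ref{duration} it is increasing and has a nontrivial $S$-arc. Along this arc $y\geq\sigma$, so $K+u_2y$ increases strictly. Hence $W(q)<W(y_J)$, and $y_J>q\geq\sigma$.
\end{IEEEproof}

For the value $\gamma=10$ used in \cite{SL}, the bang-singular-bang policy is therefore optimal from $T_0\approx3.09$ up to $T_1\approx49.74$, and not beyond.

\subsection{The Dual Problem}

Let $\mathcal E(T)$ be the minimum of $\overline E$ in Problem \ref{problem}.

\begin{theorem}
\label{dual}
Assume (\ref{ratio}). Then $\mathcal E$ is a continuous, strictly decreasing map of $[T_0,\infty)$ onto $(0,\mathcal E(T_0)]$. For each $E$ in this range, the solution of Problem \ref{problem} with $T=\mathcal E^{-1}(E)$ is the unique fastest transfer among those with $\overline E\leq E$, and hence among those with $\overline E=E$.
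\end{theorem}

\begin{IEEEproof}
If $M$ is the maximum of $y$ along a transfer, then $\overline E>1/M$, because $K\geq1/y$. A pause at this maximum, with the admissible control $u=1/M^2$, has $K=1/M$ and strictly lowers the average. So $\mathcal E$ is strictly decreasing. A long pause in an $XYX$ protocol with large $M$ shows that $\mathcal E(T)\to0$ as $T\to\infty$.

Let $T_n\downarrow T$. A subsequence of the optimal controls converges weak-$*$ on $[0,T]$. The corresponding $z_i$ and $\dot z_i$ converge uniformly. By (\ref{pinney}), the limit is a transfer of duration $T$ with average energy $\lim\mathcal E(T_n)$. With monotonicity, this gives right continuity.

For left continuity at $T>T_0$, it suffices to find shorter transfers whose durations and costs converge to those of the optimal one. If the optimal transfer is $XYX$, lower $M$ slightly and use Lemma \ref{duration}. Otherwise, replace $K(y)$ by $(1-\epsilon)K+\epsilon\widehat K$ on each monotone part. The slopes remain in $[-u_2,u_1]$, so this defines a transfer, which is strictly shorter by (\ref{profile}). Its duration and cost converge as $\epsilon\to0$, by dominated convergence.

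Finally, a transfer of duration $T'$ with $\overline E\leq E$ satisfies $\mathcal E(T')\leq E$, so $T'\geq T$. If $T'=T$, it is the unique solution of Problem \ref{problem}.
\end{IEEEproof}

\subsection{The Limit of Unbounded Control}

The impulsive solution of \cite{SL} follows the $S$-arc $\bar y=1+2\nu_0t+(\nu_0^2-1)t^2$. With $R=\sqrt{\gamma^2+T^2}$, the values of $x_2$ at its ends and its average energy are
\[
\nu_0=\frac{R-1}{T},\qquad \nu_T=\frac{\gamma^2-R}{\gamma T},\qquad
\mathcal E_\infty(T)=\frac{\gamma^2+1-2R}{T^2}+\frac2T\ln\frac{T+R}{\gamma}.
\]

\begin{theorem}
\label{large}
Fix $\gamma>1$ and $T>0$ with $T\neq\gamma\sqrt{\gamma^2-1}$, so that $\nu_T\neq0$. Put $u_*=u_2$ if $\nu_T>0$, and $u_*=u_1$ if $\nu_T<0$. For all sufficiently large $u_1,u_2$, in any ratio, the optimal control is unique. It is $XSY$ in the first case and $XSX$ in the second, and
\[
\mathcal E(T)=\mathcal E_\infty(T)+\frac1{3T}\left(\frac{\nu_0^3}{u_1}+\frac{|\nu_T|^3}{\gamma u_*}\right)+O(\epsilon^2),\qquad \epsilon=\frac1{u_1}+\frac1{u_*}.
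\]
\end{theorem}

\begin{IEEEproof}
Apply $X$ for a time $s_1/u_1$, then $S$, and then the final bang control for a time $s_2/u_*$, with total duration $T$. After time is rescaled on the bang arcs, the endpoint is a smooth function of $(s_1,s_2,1/u_1,1/u_*)$, including at $1/u_1=1/u_*=0$. There the bang arcs become impulses, and the target is reached for $s_1=\nu_0$, $s_2=|\nu_T|/\gamma$.

At this point the Jacobian of $(y(T),x_2(T))$ with respect to $(s_1,s_2)$ is triangular, with diagonal entries $2T(1+\nu_0T)$ and $\mp\gamma$. The implicit function theorem gives a transfer with $s_1,s_2$ within $O(\epsilon)$ of these values. Its $S$-arc is increasing or concave, so $y\geq1\geq\sigma$ and the protocol is matched. Its constant $c$ stays bounded, and is negative when $\nu_T<0$. So Proposition \ref{sufficient}(b) applies.

By (\ref{identity}), the excess of $J$ over the cost of $\bar y$ equals $\int_0^TB\,dt$. On the $S$-arc, $B=O(\epsilon^2)$. In terms of the rescaled time $s$ since the start of a bang arc, $B=(\nu_0-s)^2+O(\epsilon)$ on the first arc and $B=\gamma^2s^2+O(\epsilon)$ on the last. Integration gives the formula.
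\end{IEEEproof}

\section{CONCLUSION AND FUTURE WORK}

For $u_2/u_1\leq\rho_*$, we determined the unique frictionless expansion of least average energy, for every target and every feasible duration, and showed that it also solves the dual minimum-time problem. For $|u|\leq1$, the policy of \cite{SL} is optimal throughout the range in which it was constructed. For longer durations, a further bang arc precedes the singular arc, and eventually the cloud overshoots its final width.

For $u_2/u_1>\rho_*$ our solution is partial. Theorem \ref{explicit} does not cover $T\leq T_\sharp$, where spiral trajectories can compete, or the case $y_J\leq\sigma$. These cases, and bounds on the rate of change of $u$, are natural next problems.

\appendices

\section{}
\label{appA}

We first show that $\Theta(a,M)$ increases strictly with $M$ for $M>a\geq1$. The level $j(a,M)$ increases with $M$, so it suffices to differentiate with respect to the switching time. Put $\zeta=u_2y-K+2i\beta p$. By (\ref{moments}),
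\[
\dot\zeta=-2i\beta\zeta+2(u_2-u)(i\beta y-p).
\]
On a $Y$-arc, $\zeta$ rotates uniformly and is real and positive at the maximum of $y$. From a state with $p>0$, the time needed to reach that maximum is therefore $\tau=\arg\zeta/(2\beta)$. Along the $X$-arc,
\[
\frac{d}{dt}(t+\tau)=(u_1+u_2)\frac{u_2y^2+p^2-1}{|\zeta|^2}>0,
\]
which is the claim.

Next we show that (\ref{ell}) and $c\leq1+2u_1$ imply $\ell_1t_1\leq1$. With $s=\alpha t_1$, we have at time $t_1$
\[
\bar K=1+(1+u_1)\sinh^2s,\qquad 2\bar p=\alpha^{-1}(1+u_1)\sinh2s .
\]
The inequality in (\ref{ell}) reads $\bar K\leq c+2/\bar y$. Since $\bar y\geq1$, it gives $\sinh^2s\leq2$. The equality in (\ref{ell}) gives
\[
\ell_1t_1\leq\frac{s(2+\sinh^2s)}{\sinh2s}.
\]
The function $\sinh2s-s(2+\sinh^2s)$ vanishes at $0$ and has derivative $\sinh s\cosh s\,(3\tanh s-2s)$. The last factor is concave and vanishes at $0$. At $\sinh^2s=2$ it equals $\sqrt6-2\ln(\sqrt2+\sqrt3)>0$. So it is nonnegative in between, and $\ell_1t_1\leq1$.

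\section{}
\label{appB}

We construct the entry through a $Y$-arc when $1<q_d<\sigma<y_J$. Switch from $X$ to $Y$ at a level $q\in(1,\sigma]$. Then $p^2=W(q)y-u_2y^2-1$ along the $Y$-arc. Joining an $S$-arc at a level $e\geq\sigma$, while $p>0$, gives $c=W(q)-g(e)$ and $Q=y\,(g(y)-g(e))$. Since $\frac{d}{dt}(F/p)=Q/p^2$, the first equation in (\ref{junction}) is equivalent to
\[
G(q,e):=\int_q^e\frac{y\,(g(y)-g(e))}{p^3}\,dy=0 .
\]
The function $G$ is strictly decreasing in $e\geq\sigma$. Moreover, $G(\sigma,\sigma)=0$, and $G(q,\sigma)>0$ for $q<\sigma$.

Define $\hat q$ by $W(\hat q)=g(\sigma)-\gamma^{-2}$. Then $\hat q<\sigma$, because $q_d<\sigma$. Also $\hat q>1$, because $\gamma^2>y_J>\sigma>1$ gives
\[
g(\sigma)-\gamma^{-2}>1/\sigma+u_2\sigma>1+u_2=W(1).
\]
For $q\in[\hat q,\sigma]$, let $\hat e(q)\geq\sigma$ solve $g(\hat e)=W(q)+\gamma^{-2}$. This is the entry level that gives $c=-\gamma^{-2}$. Since $W(q)<W(y_J)$, we have $\hat e<\gamma^2$, so $p^2=1-\hat e/\gamma^2>0$ at $y=\hat e$. As $p^2$ is concave in $y$, it is positive on all of $[q,\hat e]$.

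The continuous function $G(q,\hat e(q))$ is positive at $\hat q$ and negative at $\sigma$. Let $q_*$ be its largest zero. For each $q\in[q_*,\sigma]$, the equation $G(q,e)=0$ then has exactly one root $e(q)\in[\sigma,\hat e(q)]$. By uniqueness and compactness, this root is continuous in $q$. It satisfies $e(\sigma)=\sigma$, and it equals $\hat e(q)$ only at $q_*$. Hence $c(q)=W(q)-g(e(q))$ agrees with (\ref{direct}) at $\sigma$, equals $-\gamma^{-2}$ at $q_*$, and lies strictly between $-\gamma^{-2}$ and $c(\sigma)$ for $q_*<q<\sigma$.

\end{document}
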